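# The exact bandwidth threshold for kernel estimators with rough kernels at a fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimators at a fixed point $t\in\mathbb R^d$ when the kernel is bounded and compactly supported but possibly very discontinuous. For a modulus of continuity $\omega$, put $\Lambda_\omega(n)=\int_{1/n}^1 d\delta/\{\delta\log(e/\omega(\delta))\}$. Suppose that the design density is continuous and positive at $t$, that $h_n\searrow0$ and that $nh_n^d\nearrow\infty$. We prove that the density estimator is strongly consistent at $t$ for all kernels with $L^1$–modulus $O(\omega)$ if and only if $nh_n^d/\Lambda_\omega(n)\to\infty$. Necessity is shown by one explicit kernel, which also makes the Nadaraya–Watson estimator fail. For the class of all bounded, compactly supported kernels, the exact condition is $\liminf nh_n^d/\log n>0$, so the familiar $\log\log n$ condition does not suffice. Our upper bound extends, under conditional moment assumptions, to regression estimators, uniformly over VC classes and bandwidth grids of polynomial size. In dimension one, we also construct a kernel that is consistent uniformly in bandwidth under an equispaced design with bounded responses, but not under a random design.

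**Keywords.** Kernel estimators, strong consistency, uniform in bandwidth, modulus of continuity, difference sets, fixed design.

## 1 Introduction and statement of the main results

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$, where $X$ has a density $f_X$, and fix $t\in\mathbb R^d$. By a *kernel* we mean a Borel function $K$ such that

(K.i) $\kappa:=\sup|K|<\infty$ and $\int K=1$,

(K.ii) $K$ vanishes outside $[-1/2,1/2]^d$.

For a measurable function $\varphi$, set
$$\varphi_{n,h}(t):=\frac1{nh^d}\sum_{i=1}^n\varphi(Y_i)K\Big(\frac{t-X_i}h\Big),$$
and write $f_{n,h}(t)$ when $\varphi\equiv1$.

Two bandwidth conditions for the strong consistency of $f_{n,h_n}(t)$ are classical. The condition $nh_n^d/\log n\to\infty$ works for every kernel, by an exponential inequality; see Devroye and Wagner (1979). For Riemann integrable kernels it can be relaxed to $nh_n^d/\log\log n\to\infty$, and no further for regular sequences; see Deheuvels (1974) and Devroye and Penrod (1984).

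The note of Dony (n.d.) refines the second condition. It states that $\varphi_{n,h}(t)-\mathbb E\varphi_{n,h}(t)$ is almost surely $O(\sqrt{\log\log n/(nh^d)})$, uniformly in $a_n\le h\le b_0$ and over a VC class of functions $\varphi$. The range is $na_n^d\ge c\log\log n$ under an exponential moment, and $na_n^d\ge(\log n)^{2/(p-2)}$ under a moment of order $p>2$. See also Dony and Einmahl (2009). The note lists only (K.i) and (K.ii) as assumptions on $K$. The underlying method of Einmahl and Mason (2005) uses in addition an entropy condition on the rescaled kernels. Later uniform results also restrict the kernel, through Riemann integrability (Wu and Wu (2020)) or through shatter coefficients (Portier (2026)).

We determine the bandwidth threshold without such a restriction. Call $\omega:(0,1]\to(0,1]$ a *modulus* if $\omega$ is non–decreasing, $\omega(\delta)/\delta$ is non–increasing, $\omega(0+)=0$ and $\omega(1)=1$. Let $\mathcal K_\omega$ be the set of kernels for which

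(K.$\omega$) $\quad\int|K(x+y)-K(x)|\,dx=O(\omega(|y|))$, $\quad 0<|y|\le1$.

Translation is continuous in $L^1$, so every kernel belongs to some $\mathcal K_\omega$: take the normalized least concave majorant of its $L^1$–modulus. Define
$$\Lambda_\omega(n):=\int_{1/n}^1\frac{d\delta}{\delta\,\log(e/\omega(\delta))}.$$
This is always at least $\log\log n$, and it is always $o(\log n)$. Some examples follow.

| Order of $\omega(\delta)$ as $\delta\to0$ | Order of $\Lambda_\omega(n)$ |
|---|---|
| $\delta^\alpha$, $0<\alpha\le1$ | $\log\log n$ |
| $\exp\{-(\log1/\delta)^\alpha\}$, $0<\alpha<1$ | $(\log n)^{1-\alpha}$ |
| $(\log1/\delta)^{-\alpha}$, $\alpha>0$ | $\log n/\log\log n$ |

For the upper bound, let $\mathcal F$ be a pointwise measurable VC class with measurable envelope $F$. Fix $b_0>0$ and put $I=t+[-b_0/2,b_0/2]^d$. We use one of the conditions

(F.exp) $\quad\sup_{x\in I}\mathbb E[e^{2\eta F(Y)}\mid X=x]<\infty$ for some $\eta>0$,

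(F.$p$) $\quad\sup_{x\in I}\mathbb E[F^p(Y)\mid X=x]<\infty$ for some $p>2$.

**Theorem 1.** *Let $K\in\mathcal K_\omega$, let $f_X$ be bounded on $I$, and let $na_n^d\ge c\Lambda_\omega(n)$ for some $c>0$. Assume either (F.exp), or (F.$p$) together with $na_n^d\ge(\log n)^{2/(p-2)}$. Then for any non–random sets $H_n\subset[a_n,b_0]$ with $\#H_n\le n^\gamma$, where $\gamma$ is fixed,*
$$\limsup_{n\to\infty}\ \max_{h\in H_n}\ \sup_{\varphi\in\mathcal F}\frac{\sqrt{nh^d}\,|\varphi_{n,h}(t)-\mathbb E\varphi_{n,h}(t)|}{\sqrt{\Lambda_\omega(n)}}<\infty,\quad a.s.$$

Thus, on polynomial grids, any positive order of smoothness in $L^1$ gives the $\log\log n$ rate, even if $K$ is discontinuous on a set of positive measure.

Our main result is the matching lower bound. It applies to all bandwidth sequences satisfying

(H) $\quad h_n\searrow0$ and $nh_n^d\nearrow\infty$.

**Theorem 2.** *For every modulus $\omega$ and every $d\ge1$ there is a kernel $K_\omega\in\mathcal K_\omega$, equal to the uniform density on a rotation invariant open set, with the following property. If $f_X$ is continuous and positive at $t$, if (H) holds, and if*
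$$\liminf_{n\to\infty}nh_n^d/\Lambda_\omega(n)<\infty,\tag{1}$$
*then*
$$\limsup_{n\to\infty}f_{n,h_n}(t)>f_X(t),\quad a.s.$$
*If in addition $Y$ is uniform on $\{0,1\}$ and independent of $X$, and $\varphi(y)=y$, then $\limsup_n\varphi_{n,h_n}(t)/f_{n,h_n}(t)>1/2$ almost surely.*

**Corollary 1.** *Let $f_X$ be continuous and positive at $t$, and assume (H). Then $f_{n,h_n}(t)\to f_X(t)$ almost surely*

*(i) for every $K\in\mathcal K_\omega$ if and only if $nh_n^d/\Lambda_\omega(n)\to\infty$;*

*(ii) for every kernel if and only if $\liminf_n nh_n^d/\log n>0$.*

The choice $nh_n^d=\Lambda_\omega(n)$ for large $n$ shows that the norming in Theorem 1 cannot be replaced by a sequence of smaller order.

Next, take $nh_n^d=\sqrt{\log n}$ for large $n$, and the second modulus in the table with $\alpha=1/2$. This shows that Theorems 1 and 2 of Dony (n.d.) do not hold under (K.i) and (K.ii) alone, even for $\varphi\equiv1$ and the single bandwidth $h=a_n$. Results proved under an entropy condition on the kernel are not affected. Note also that Corollary 1 concerns classes of kernels, and individual members may have a lower threshold.

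The mechanism behind Theorem 2 is as follows. While the sample size doubles, the bandwidth passes through about $n$ values, and each of them rescales the same few observations near $t$. Steering one observation into a set of relative measure $\omega(\delta)$ uses up a factor $1/\omega(\delta)$ of this freedom. Adding over the scales $\delta\ge1/n$, about $\Lambda_\omega(n)$ observations can be steered into the positivity set of $K$ at once.

Section 2 treats intervals of bandwidths and the fixed design. All proofs are in Section 3.

## 2 Comparison with the fixed design process

In this section $d=1$ and kernels vanish outside $[0,1/2]$. For independent, uniformly bounded variables $Y_1,Y_2,\ldots$ with mean one, put
$$\beta_{n,h}:=\frac1{nh}\sum_{i=1}^nY_iK\Big(\frac{i}{(n+1)h}\Big),\qquad 0<h\le1.$$
In order to treat kernel estimators of the tail index, Dony (n.d.) deduces the weak uniform consistency of this process from the random design case. There $K$ is Hölder continuous of order $\alpha$ and $n^{\alpha/2}a_n^{\alpha+1}\to\infty$. We ask how far the link between the two designs extends.

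Let $f_X$ be continuous and positive at $t$, and consider the two properties

(R) $\sup_{a_n\le h\le b_n}|f_{n,h}(t)-f_X(t)|=o_{\mathbb P}(1)$ for *some* $a_n<b_n\to0$ with $na_n\to\infty$;

(D) $\sup_{a_n\le h\le1}|\beta_{n,h}-1|\to0$ a.s. for *every* $a_n\le 1$ with $na_n\to\infty$.

**Theorem 3.** *A kernel with property (R) agrees almost everywhere with a Riemann integrable kernel, and every Riemann integrable kernel has property (D).*

The first assertion is a variant of the characterization of Riemann–measurable functions through their translates in Talagrand (1982). The second is elementary. We include short proofs.

Theorem 3 says that consistency always passes from the random to the fixed design, after a change of $K$ on a null set. Such a change can be needed. Adding the indicator of $\mathbb Q\cap[0,1/2]$ to the box kernel almost surely alters $f_{n,h}(t)$ by at most $1/(nh)$ for all $h$, but it destroys (D).

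The converse passage fails.

**Theorem 4.** *Let $\omega$ be a modulus with $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. There is a kernel $K\in\mathcal K_\omega$, equal to the uniform density on an open set, such that (R) fails for every kernel that agrees with $K$ almost everywhere, whereas*
$$\limsup_{n\to\infty}\sup_{a_n\le h\le1}\frac{\sqrt{nh}\,|\beta_{n,h}-1|}{\sqrt{\log\log(nh)}}<\infty,\quad a.s.,$$
*whenever $na_n\to\infty$.*

In particular, for $d=1$ the grids in Theorem 1 cannot be replaced by intervals for any modulus of larger order than $\delta$. The example is similar in spirit to the irregular windows with uniquely ergodic model sets of Fuhrmann et al. (2021).

## 3 Proofs

We work on a complete probability space. We write $|E|$ for Lebesgue measure, and $C,C'$ for constants that may change from line to line. Put $\Lambda=\Lambda_\omega$ and
$$\psi(u):=\log\frac e{\omega(e^{-u})},\qquad\text{so that}\qquad\Lambda(n)=\int_0^{\log n}\frac{du}{\psi(u)}.$$
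Moduli correspond exactly to the non–decreasing, 1–Lipschitz functions $\psi$ on $[0,\infty)$ with $\psi(0)=1$ and $\psi(\infty)=\infty$. Hence
$$\log(1+\log n)\le\Lambda(n)\le\log n,\qquad\Lambda(N)\le2\Lambda(n)\quad\text{if }n\ge\sqrt N.\tag{2}$$
Let $u_j:=\min\{u:\psi(u)=2^j\}$ for $j\ge0$. Then $u_0=0$ and $u_j\ge2^j-1$. Since $u<u_j$ implies $\psi(u)\le2^j$,
$$\sum_{j\ge0}2^{-j}\min(u_j,\log n)=\int_0^{\log n}\sum_{j\ge0}2^{-j}1\{u<u_j\}\,du\le2\Lambda(n).\tag{3}$$

### 3.1 Proof of Theorem 1

The blocking in $n$ and $h$ follows Einmahl and Mason (2005). Within each block we chain along the scales $e^{-u_j}$. We need two known facts.

**Fact 1** (van der Vaart and Wellner (1996), Theorem 2.14.1; Bousquet (2002)). *Let $w$ be measurable with $F(y)|w(x,y)|\le b/2$. Put $V=n\mathbb E[F^2(Y)w^2(X,Y)]$ and*
$$Z_n=\sup_{\varphi\in\mathcal F}\Big|\sum_{i\le n}\{\varphi(Y_i)w(X_i,Y_i)-\mathbb E\varphi(Y)w(X,Y)\}\Big|.$$
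*Then $\mathbb EZ_n\le C\sqrt V$, where $C$ depends only on the VC characteristics of $\mathcal F$. Moreover, for $\theta>0$,*
$$\log\mathbb Ee^{\theta(Z_n-\mathbb EZ_n)}\le b^{-2}(V+2b\,\mathbb EZ_n)(e^{\theta b}-1-\theta b).$$

**Fact 2** (Nagaev (1979), Corollary 1.8). *For independent centered variables $W_i$, $p>2$ and $x>0$,*
$$\mathbb P\Big(\sum W_i>x\Big)\le C_px^{-p}\sum\mathbb E|W_i|^p+\exp\Big(-c_px^2\Big/\sum\mathbb EW_i^2\Big).$$

*Step 1: dilations.* Convolve $K$ with a smooth, compactly supported probability density rescaled to width $\delta\le1$. By (K.$\omega$), the result $K^\delta$ satisfies $\|K-K^\delta\|_1\le C\omega(\delta)$ and $\|\nabla K^\delta\|_1\le C\omega(\delta)/\delta$. It is supported in a fixed ball. Integrating $\frac d{dr}K^\delta(e^rx)$ over $0\le r\le\delta$ therefore gives
$$\int|K(e^\delta x)-K(x)|\,dx\le C\omega(\delta).\tag{4}$$

*Step 2: blocks and chains.* Write $h=b_0e^{-s}$ and $K_s(x)=K((t-x)/h)$. For a large integer $k$ and an integer $l\ge0$, the block $(k,l)$ consists of the pairs $(n,h)$ with $2^{k-1}<n\le2^k$, $h\in H_n$ and $l\le s<l+1$. Set
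$$\mu=2^k(b_0e^{-l})^d,\qquad L=\Lambda(2^k),\qquad M=\sqrt{\mu/L}.$$
In a non–empty block we have $nh^d\le\mu\le2e^dnh^d$ and, by (2), $\mu\ge cL/2$. So there are $O(k)$ non–empty blocks for each $k$. Also $L\ge\frac12\log k$. It suffices to show that, almost surely for all large $k$, the centered sums $nh^d(\varphi_{n,h}(t)-\mathbb E\varphi_{n,h}(t))$ in every block are bounded by $C\sqrt{\mu L}$.

Let $\pi_j(s)$ be the largest point of $l+e^{-u_j}\mathbb Z$ that does not exceed $s$. Define the links
$$\Delta_0=K_l,\qquad\Delta_j=K_{\pi_j(s)}-K_{\pi_{j-1}(s)},\quad j\ge1.$$
They vanish outside $I$ and are bounded by $2\kappa$. Since $|\pi_j(s)-\pi_{j-1}(s)|\le e^{-u_{j-1}}$, (4) gives
$$2^k\int|\Delta_j|\le C\mu\exp(-2^{j-1}),\qquad j\ge0.\tag{5}$$
Likewise $\sum_j\|K_{\pi_j(s)}-K_s\|_1<\infty$. Hence $K_s=\sum_j\Delta_j$ in $L^1$ and almost everywhere. Only countably many values of $s$ occur, so almost surely this identity holds at all the $X_i$ for all of them.

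The number $N_j$ of distinct links of level $j$ in a block is at most $\min(4e^{2u_j},2^{(\gamma+1)k})$. By (3),
$$\sum_j2^{-j}\log N_j\le CL.\tag{6}$$

*Step 3: the truncated part.* Apply Fact 1 with sample size $2^k$, with $w(x,y)=\Delta_j(x)1\{F(y)\le M\}$ and with $b=4\kappa M$. The density $f_X$ and the conditional second moment of $F(Y)$ are bounded on $I$, and $M\le\sqrt\mu$. Hence (5) yields
$$\mathbb EZ_{2^k}\le C\sqrt\mu\exp(-2^{j-2}),\qquad V+2b\,\mathbb EZ_{2^k}\le C\mu\exp(-2^{j-2}).$$
For $\theta=2^{j-2}/b$, the logarithmic moment generating function in Fact 1 is therefore at most $C\mu/M^2=CL$. The sequence $Z_n$ is a submartingale, and $\sqrt\mu\le ML$. So Doob's inequality gives
$$\mathbb P\Big(\max_{n\le2^k}Z_n>C2^{-j}M(L+y)\Big)\le e^{-y},\qquad y>0.$$

Take $y=\log N_j+j+3\log k$. Summed over links, levels and $l$, these probabilities are $O(k^{-2})$. By the Borel–Cantelli lemma and (6), the centered sums of $\varphi(Y_i)1\{F(Y_i)\le M\}K_s(X_i)$ are eventually bounded in every block by
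$$CM\sum_j2^{-j}(L+\log N_j+j+3\log k)\le CML=C\sqrt{\mu L}.$$

*Step 4: the remainder.* What is left is at most $\kappa(T+\mathbb ET)$, where
$$T=\sum_{i\le2^k}F(Y_i)1\{F(Y_i)>M\}\,1\{|X_i-t|_\infty\le b_0e^{-l}/2\}.$$
From $1\{F>M\}\le F/M$ we get $\mathbb ET\le C\mu/M=C\sqrt{\mu L}$.

Under (F.exp), the same inequality gives $\log\mathbb Ee^{\eta T}\le C\sqrt{\mu L}$. Since $\sqrt{\mu L}$ is at least a constant multiple of $\log k$, it follows that $\mathbb P(T>C'\sqrt{\mu L})\le k^{-3}$ for $C'$ large.

Under (F.$p$), Fact 2 gives, for $C'$ large,
$$\mathbb P(T>C'\sqrt{\mu L})\le C\mu^{1-p/2}L^{-p/2}+k^{-3}.$$
As $l$ varies, the values of $\mu$ lie in a geometric progression and are at least a constant multiple of $k^{2/(p-2)}$. The sum over $l$ is thus $O(k^{-1}(\log k)^{-p/2})$, which is summable in $k$.

In both cases the Borel–Cantelli lemma completes the proof. ∎

### 3.2 Proof of Theorem 2

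We use subsets of $\mathbb T=\mathbb R/\mathbb Z$ that are non–positively correlated with all their translates, except for very short ones. They come from the affine difference sets of finite geometry, which go back to Bose (1942). Let $\|s\|$ denote the distance from $s$ to $\mathbb Z$.

**Lemma 1.** *Let $Q$ be a prime power, let $\tau\ge2$ be an integer, and put $v=Q^\tau-1$. There is a set $G\subset\mathbb T$, made of $Q^{\tau-1}$ disjoint open arcs of length $1/v$, whose measure $q$ lies in $[1/Q,2/Q]$ and satisfies*
$$|G\cap(G+s)|\le q^2\quad\text{whenever }\|s\|\ge1/v.$$

*Proof.* Let $\alpha$ generate the multiplicative group of $\mathbb F_{Q^\tau}$, and let $\ell:\mathbb F_{Q^\tau}\to\mathbb F_Q$ be a non–zero $\mathbb F_Q$–linear map. Let $G$ be the union of the arcs $(i/v,(i+1)/v)$ with $\ell(\alpha^i)=1$. There are $Q^{\tau-1}$ of them.

If $a\not\equiv0\pmod v$, the linear forms $\ell(y)$ and $\ell(\alpha^ay)$ are distinct. So they both equal $1$ for at most $Q^{\tau-2}$ values of $y$. Therefore $|G\cap(G+a/v)|\le Q^{\tau-2}/v\le q^2$. Finally, $s\mapsto|G\cap(G+s)|$ is affine between consecutive multiples of $1/v$. ∎

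**The kernel.** Put $Q_j=3^{2^j}$ and, for an integer $j_0\ge1$,
$$\mathcal J=\{j\ge j_0:\ u_j-u_{j-1}\ge4\log Q_j\}.$$
For $j\in\mathcal J$, let $G_j$, $v_j$ and $q_j$ be given by Lemma 1 with $Q=Q_j$ and $\tau=\lfloor u_j/\log Q_j\rfloor\ge4$. Then
$$e^{u_j/2}\le v_j\le e^{u_j},\qquad 1/Q_j\le q_j\le2\exp(-2^j).\tag{7}$$
Let $G_0$ be a non–empty open arc. Define
$$A_j=\{x\in\mathbb R^d:\ 1<-\log|x|<3,\ \ -\log|x|\in G_j\ (\mathrm{mod}\ 1)\},\qquad A=\bigcup_{j\in\mathcal J\cup\{0\}}A_j.$$
Let $\sigma$ be the surface measure of the unit sphere, with $\sigma=2$ if $d=1$. Choose $G_0$ so short and $j_0$ so large that
$$|A|\le\sigma e^{-3d}/6,\tag{8}$$
and set $K_\omega=1_A/|A|$. This function satisfies (K.i) and (K.ii).

To check (K.$\omega$), let $|y|=e^{-u}$. For $j\in\mathcal J$, the set $A_j$ has measure at most $Cq_j$ and consists of $2q_jv_j$ spherical shells. By (7),
$$|A_j\triangle(A_j+y)|\le C\exp(-2^j)\min(1,e^{u_j-u}).$$
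The terms with $u_j\ge u$ have $2^j\ge\psi(u)$, so they add up to at most $Ce^{-\psi(u)}$. The other terms are bounded by $Ce^{-u}e^{u_j-\psi(u_j)}$. The function $u\mapsto u-\psi(u)$ is non–decreasing, and it increases by at least $1$ on $[u_{j-1},u_j]$ when $j\in\mathcal J$. So these terms also add up to at most $Ce^{-\psi(u)}$. The set $A_0$ contributes $O(|y|)$, which is $O(\omega(|y|))$. Thus $K_\omega\in\mathcal K_\omega$.

The next lemma counts the points that can be moved into $G:=\bigcup_{j\in\mathcal J\cup\{0\}}G_j$ by a single shift.

**Lemma 2.** *There is a constant $C_0$ with the following property. Let $n\ge16$, and let $S\subset[0,\log2]$ be a non–empty set whose points are at least $1/n$ apart. Let $z_1,\dots,z_r$ be independent and uniform on $\mathbb T$, where $r\le\Lambda(n)/9-C_0\log\log n$. Then*
$$\mathbb P(\text{there is }s\in S\text{ such that }z_i-s\in G\text{ for all }i\le r)\ge\frac{\#S}{8n}.$$

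*Proof.* For $j\ge1$ put
$$w_j=\min(u_j,\log n)-\min(u_{j-1},\log n),\qquad r_j=\lfloor w_j/(4\log Q_j)\rfloor.$$
If $j\ge j_0$ and $j\notin\mathcal J$, then $r_j=0$. Since $u_j\ge2^j-1$, only $O(\log\log n)$ of the $w_j$ are non–zero. As $8\log3<9$,
$$\Lambda(n)\le\sum_{j\ge1}2^{1-j}w_j\le u_{j_0}+9\sum_{j\in\mathcal J}r_j+O(\log\log n).$$
For suitable $C_0$ we can therefore assign to each $i\le r$ a level $j(i)\in\mathcal J$, using level $j$ at most $r_j$ times.

Let $E_s=\{z_i-s\in G_{j(i)}\text{ for all }i\}$. Its probability $P=\prod_iq_{j(i)}$ does not depend on $s$. By (7), $q_j^{-r_j}\le e^{w_j/4}$, and hence $1/P\le n^{1/4}$.

Now take distinct $s,s'\in S$, and let $\delta=\|s-s'\|$, so that $\delta\ge0.4|s-s'|$. In $\mathbb P(E_s\cap E_{s'})$, a point of level $j$ contributes a factor of at most $q_j^2$ if $v_j\ge1/\delta$, and of at most $q_j$ otherwise. In the latter case $u_j<2\log(1/\delta)$, by (7). Therefore
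$$\frac{\mathbb P(E_s\cap E_{s'})}{P^2}\le\exp\Big(\frac14\sum_{j:\,u_j<2\log(1/\delta)}w_j\Big)\le\delta^{-1/2}.$$
For $Z=\sum_{s\in S}1_{E_s}$ this gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac1{\#S}\Big(n^{1/4}+2\sum_{i=1}^n(0.4\,i/n)^{-1/2}\Big)\le\frac{8n}{\#S}.$$
The claim follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

To treat both assertions of the theorem together, let $Y$ be a Bernoulli variable with mean $\rho\in\{1/2,1\}$, independent of $X$. Put
$$\mu_n=nh_n^d,\qquad g=\rho f_X(t),\qquad g_n=\frac1{\mu_n}\sum_{i\le n}Y_iK_\omega\Big(\frac{t-X_i}{h_n}\Big).$$
We show that
$$\limsup_ng_n>g,\quad a.s.\tag{9}$$
Since $\mu_n\to\infty$, this upper limit is almost surely constant by Kolmogorov's zero–one law. So it is enough to prove (9) with positive probability.

*Case 1: for some $B$, $\mu_N\le B\log\log N$ for infinitely many $N$.* Here the classical argument applies. Let $1/\varepsilon$ be a large integer and put $n_k=\varepsilon^{-k}$. Let $B_k$ count the $i\in(n_{k-1},n_k]$ with $Y_i=1$ and $(t-X_i)/h_{n_k}\in A$. The $B_k$ are independent binomial variables whose success probabilities tend to zero, and
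$$\mathbb EB_k\sim(1-\varepsilon)|A|g\mu_{n_k}\to\infty.$$
By Stirling's formula and $(1+x)\log(1+x)-x\le x^2/2$, for large $k$ we have
$$\mathbb P(B_k\ge(1+2\varepsilon)\mathbb EB_k)\ge\exp(-3\varepsilon^2\mathbb EB_k).$$
If $\varepsilon$ is small, the right side is at least $(\log N)^{-1/2}$ for $N$ as above and all large $k$ with $n_k\le N$. The number of these $k$ is of order $\log N$, so the probabilities are not summable. Hence $\limsup g_n\ge(1+2\varepsilon)(1-\varepsilon)g>g$ almost surely.

*Case 2: $\mu_n/\log\log n\to\infty$.* By (1), there is $B$ such that $\mu_N\le B\Lambda(N)$ for infinitely many $N$. For each large such $N$, some power of two $n\in[\sqrt N,N/2]$ satisfies $\mu_{2n}\le\frac32\mu_n$. Otherwise $\mu_N$ would exceed a fixed positive power of $N$. Using (2), we obtain infinitely many $n$ with
$$\mu_n\le2B\Lambda(n),\qquad\mu_{2n}\le\tfrac32\mu_n.\tag{10}$$
All limits below are along these $n$. In particular, $\Lambda(n)/\log\log n\to\infty$.

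Put $s_\nu=\log(h_n/h_\nu)$ for $n\le\nu\le2n$. By (H), these numbers increase from $0$ in steps of at most $1/n$. By (H) and (10),
$$d^{-1}\log(4/3)\le s_{2n}\le\log2.$$
Choosing one $s_\nu$ from every second interval $[i/n,(i+1)/n)$, we get a $1/n$–separated set $S$ with $\#S\ge c_dn$, where $c_d>0$.

Let $z_i=\log(h_n/|t-X_i|)$. The measure $\mathbb P(z_i\in\cdot\,,\,Y_i=1)$ has density $\sigma h_n^de^{-dz}(g+o(1))$, uniformly for $z\in[2,3)$. By (8), this eventually exceeds
$$p_n:=3|A|gh_n^d.$$
By independent thinning we can therefore *mark* observations as follows. Each one is marked with probability $p_n$. A marked observation has $Y_i=1$, and its $z_i$ is uniform on $[2,3)$.

Fix $\theta\in(0,1/2)$ with $6|A|g\theta B\le1/20$. Apply the marking only to the first $k=\lfloor\theta n\rfloor$ observations. The number $R$ of marked observations satisfies $R/(kp_n)\to1$ in probability. By (10), $R\le\Lambda(n)/10$ with probability tending to one. Given which observations are marked, Lemma 2 then applies.

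So, with probability at least $c_d/8-o(1)$, there is $\nu\in[n,2n]$ such that $z_i-s_\nu\in G\pmod1$ for every marked $i$. Take the smallest such $\nu$. For marked $i$ we have
$$-\log|(t-X_i)/h_\nu|=z_i-s_\nu\in(1,3),$$
and thus $(t-X_i)/h_\nu\in A$. Since $K_\omega\ge0$ and $h_\nu\le h_n$, the first $k$ observations contribute to $g_\nu$ at least
$$\frac R{|A|\nu h_\nu^d}\ge\frac{3gk}\nu-o_{\mathbb P}(1).$$

The index $\nu$ depends only on the first $k$ observations and their marks. Given these, the contribution of observations $k+1,\dots,\nu$ has mean $(1-k/\nu)g+o(1)$ and variance $O(1/\mu_n)$, uniformly in $\nu$. Hence, on the event that $\nu$ exists,
$$g_\nu\ge(1+2k/\nu)g-o_{\mathbb P}(1)\ge(1+\theta)g-o_{\mathbb P}(1).$$
It follows that $\mathbb P(\max_{n\le\nu\le2n}g_\nu\ge(1+\theta/2)g)\ge c_d/9$ for infinitely many $n$. This proves (9).

For $\rho=1$, (9) is the first assertion of the theorem. For $\rho=1/2$, let $g_n'$ be defined like $g_n$ with $1-Y_i$ in place of $Y_i$. Given almost any sequence $(Y_i)$, the sequences $(g_n)$ and $(g_n')$ are independent, and $g_n'\to g$ in probability. Condition also on $(g_n)$, and choose a subsequence along which $g_n$ tends to its upper limit. Along a further subsequence, $g'_n\to g$ almost surely. Therefore $\limsup g_n/(g_n+g_n')>1/2$, which is the second assertion. ∎

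### 3.3 Proof of Corollary 1

Continuity gives $\mathbb Ef_{n,h_n}(t)\to f_X(t)$. So (i) follows from Theorem 2 and from Theorem 1 with $\mathcal F=\{1\}$, small $b_0$ and $H_n=\{h_n\}$ for large $n$.

Every kernel lies in some $\mathcal K_\omega$, and $\Lambda_\omega(n)=o(\log n)$. This gives sufficiency in (ii).

If $\liminf\mu_n/\log n=0$, choose $N_0=1$ and $N_k\ge eN_{k-1}$ with $\mu_{N_k}\le(\log N_k)/(k+1)$ for $k\ge1$. Let $\psi$ be piecewise linear with $\psi(\log N_k)=k+1$ for $k\ge0$. It corresponds to a modulus $\omega$, and $\Lambda_\omega(N_k)\ge(\log N_k)/(k+1)\ge\mu_{N_k}$. So Theorem 2 applies. ∎

### 3.4 Proof of Theorem 3

For a Borel set $E\subset\mathbb R$, let $\operatorname{supp}E$ be the set of points all of whose neighborhoods meet $E$ in positive measure.

**Lemma 3.** *Let $S$ and $E$ be Borel sets, with $S$ bounded and $0\in\operatorname{supp}S$. Then $0\in\operatorname{supp}(S\cap(E-z))$ for almost every $z\in\operatorname{supp}E$.*

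*Proof.* We may replace $S$ by $S\cap(-1/k,1/k)$ for $k\ge1$. So it suffices to show that, for each $a$, the set
$$N=\{z\in[-a,a]\cap\operatorname{supp}E:\ |S\cap(E-z)|=0\}$$
is null. By Fubini's theorem, $\int_E1_N*1_S=0$. The convolution is continuous, so it vanishes on $\operatorname{supp}E$, which contains $N$. Hence
$$\int_S|N\cap(N+s)|\,ds=\int_N1_N*1_S=0.$$
The integrand on the left is continuous, so it vanishes at $0\in\operatorname{supp}S$. Thus $|N|=0$. ∎

Let $K^*(x)$ and $K_*(x)$ be the essential upper and lower limits of $K$ at $x$. They are upper and lower semicontinuous respectively, and $K_*\le K\le K^*$ almost everywhere. Put $E_c=\{z:K(e^z)>c\}$. If $x>0$ and $c<K^*(x)$, then $\log x\in\operatorname{supp}E_c$.

Fix rationals $c_1,\dots,c_r$. By Lemma 3, induction and Fubini's theorem, $0\in\operatorname{supp}\bigcap_i(E_{c_i}-z_i)$ for almost every $(z_1,\dots,z_r)$ in $\prod_i\operatorname{supp}E_{c_i}$.

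Take $a_n,b_n$ from (R), and put $\bar h=(a_n+b_n)/2$ and $x_i=(t-X_i)/\bar h$. Apply the last statement to the logarithms of the positive $x_i$, $i\le n$. Almost surely, for all rationals $c_i<K^*(x_i)$, there are $s$ arbitrarily close to $0$ with $K(e^sx_i)>c_i$ for all these $i$. Negative $x_i$ contribute nothing. Consequently
$$\sup_{a_n\le h\le b_n}f_{n,h}(t)\ge\frac1{n\bar h}\sum_{i\le n}K^*(x_i)=f_X(t)\int K^*+o_{\mathbb P}(1).$$
So (R) forces $\int K^*\le1$. The same argument for $-K$ gives $\int K_*\ge1$. Therefore $K_*=K=K^*$ almost everywhere. The function $K^*$ is continuous wherever $K_*=K^*$, so it is a Riemann integrable kernel.

For the second assertion, put $\lambda=(n+1)h$ and note that
$$\beta_{n,h}=\frac{n+1}nT_\lambda,\qquad T_\lambda:=\frac1\lambda\sum_{i\ge1}Y_iK(i/\lambda).\tag{11}$$
On the almost sure event that $n^{-1}\sum_{i\le n}Y_i\to1$, we have $T_\lambda\to\int K$ as $\lambda\to\infty$ through the reals, for every step function $K$. A Riemann integrable kernel lies between two step functions with arbitrarily close integrals, and the $Y_i$ are bounded. This gives (D). ∎

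### 3.5 Proof of Theorem 4

Start from $O_0=(1/4,1/2)$ and $N_0=1$. Given the non–empty open set $O_{j-1}$, choose a finite set $D_j\subset O_{j-1}$ that is $1/j$–dense in $O_{j-1}$ and in which the ratio of any two distinct points is irrational. Choose an integer $N_j>N_{j-1}$ with
$$\#D_1+\dots+\#D_j\le\sqrt{\log N_j},$$
and let $\mathcal R_j=\{a/b:\ a,b\in\{1,\dots,N_j\}\}$.

Let $V_j$ be the open $\varepsilon_j$–neighborhood of $D_j$, and put $U_j=\bigcup_{r\in\mathcal R_j}r\overline{V_j}$. Take $\varepsilon_j$ so small that

(a) $V_j\subset O_{j-1}$, and $V_j\cap rV_j=\emptyset$ for all $r\in\mathcal R_j\setminus\{1\}$;

(b) $|U_j|\le2^{-j-3}/N_j$;

(c) $\#D_j\cdot\varepsilon_j/\omega(\varepsilon_j)\le2^{-j}$.

Set $O_j=O_{j-1}\setminus U_j$. Finally, let $V=\bigcup_jV_j$ and $K=1_V/|V|$.

*The modulus.* We have $|V_j\triangle(V_j+\delta)|\le4\,\#D_j\min(\delta,\varepsilon_j)$ and $\min(\delta,\varepsilon_j)\le\omega(\delta)\varepsilon_j/\omega(\varepsilon_j)$. By (c), $K\in\mathcal K_\omega$.

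*The random design.* By (b), the set $\bigcap_jO_j$ has measure at least $1/8$. It is disjoint from the open set $V$ and contained in its closure. Hence $\int K^*=|\overline V|/|V|>1$. The function $K^*$ is unchanged when $K$ is modified on a null set, and we saw in Section 3.4 that (R) forces $\int K^*\le1$. So (R) fails for every version of $K$.

*The fixed design.* Let $N=2^k$ and $N/2\le\lambda\le N$, and let $j$ be the least index with $N_j\ge N$. The set $W=\bigcup_{a<j}V_a$ is a union of at most $\sqrt{\log N}$ disjoint intervals, and $|V\setminus W|\le1/N$ by (b).

At most one design point $i/\lambda$ lies in $V\setminus W$. Indeed, suppose that $i/\lambda\in V_a$ and $i'/\lambda\in V_b$, with $j\le a\le b$ and $i\ne i'$. Then $r=i'/i$ belongs to $\mathcal R_a\setminus\{1\}$, and $i'/\lambda\in rV_a$. But $rV_a$ misses $V_a$ by (a). It also misses $O_a$, which contains $V_b$ when $b>a$. This is a contradiction.

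With $T_\lambda$ as in (11), it follows that
$$\lambda|V|(T_\lambda-1)=\Sigma(\lambda)+O(\sqrt k),\qquad\Sigma(\lambda):=\sum_i(Y_i-1)1_W(i/\lambda).$$
Divide $[N/2,N]$ into $k^2$ equal parts. By Hoeffding's inequality and the Borel–Cantelli lemma, the following two bounds hold almost surely for all large $k$:

- $|\Sigma|\le C\sqrt{N\log k}$ at each of the $k^2+1$ division points;
- every sum of at most $N/k^2+1$ consecutive terms $Y_i-1$ with $i\le N$ is at most $C\sqrt{N/k}$ in absolute value (there are at most $4^k$ such sums).

Moving $\lambda$ to the nearest division point changes $\Sigma(\lambda)$ by at most $2\sqrt k$ sums of the second kind, one for each endpoint of the intervals of $W$. Hence $\Sigma(\lambda)=O(\sqrt{N\log k})$ uniformly on $[N/2,N]$. Thus $T_\lambda-1=O(\sqrt{\log\log\lambda/\lambda})$ almost surely as $\lambda\to\infty$, and (11) completes the proof. ∎

## References

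Bose, R.C. (1942): An affine analogue of Singer's theorem. *J. Indian Math. Soc. 6*, 1–15.

Bousquet, O. (2002): A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris 334*, 495–500.

Deheuvels, P. (1974): Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité. *C. R. Acad. Sci. Paris Sér. A 278*, 1217–1220.

Devroye, L. and Penrod, C.S. (1984): The consistency of automatic kernel density estimates. *Ann. Stat. 12*, 1231–1249.

Devroye, L. and Wagner, T.J. (1979): The $L_1$ convergence of kernel density estimates. *Ann. Stat. 7*, 1136–1139.

Dony, J. (n.d.): Uniform in bandwidth consistency of kernel regression estimators at a fixed point. Note, Vrije Universiteit Brussel.

Dony, J. and Einmahl, U. (2009): Uniform in bandwidth consistency of kernel regression estimators at a fixed point. *High Dimensional Probability V, IMS Collections 5*, 308–325.

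Einmahl, U. and Mason, D.M. (2005): Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Stat. 33*, 1380–1403.

Fuhrmann, G., Glasner, E., Jäger, T. and Oertel, C. (2021): Irregular model sets and tame dynamics. *Trans. Amer. Math. Soc. 374*, 3703–3734.

Nagaev, S.V. (1979): Large deviations of sums of independent random variables. *Ann. Probab. 7*, 745–789.

Portier, F. (2026): A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Talagrand, M. (1982): Closed convex hull of set of measurable functions, Riemann-measurable functions and measurability of translations. *Ann. Inst. Fourier 32*, 39–69.

van der Vaart, A.W. and Wellner, J.A. (1996): *Weak Convergence and Empirical Processes.* Springer, New York.

Wu, H.-T. and Wu, N. (2020): Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds. arXiv:2007.06408.
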